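# Spectral Gaps in Quantum Linear Combinations: The First Moment Controls All Moments Uniformly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit that alternates controlled branch unitaries with ancilla mixing can reach every traceless direction allowed by the associative algebra of its branches. We determine the spectral gap of a random circuit of this kind up to an absolute constant. Let the branches be independent with arbitrary distributions, let the mixers be Haar-random, and let $\gamma$ be the gap of the channel that applies one randomly chosen branch. We prove that the gap of the joint circuit, taken over all representations at once and modulo block phases, lies between $c\gamma$ and $\gamma$. The constant $c>0$ does not depend on the moment order, the system dimension, the number of branches, or their symmetries. Consequently, one control qubit turns every quantum expander into an expander on the projective unitary group, with no arithmetic or Clifford structure required. The proof rests on a second general result: for random rotations whose generators have spectrum in $\{-1,0,1\}$, a gap in the fourth moment implies a dimension-free gap in every representation. As applications we obtain unitary designs of every order and finite-depth concentration for interleaved matchgate circuits.

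## 1 Introduction

Predictions about randomly initialized quantum circuits often replace the circuit by a Haar-random element of the group that its gates generate. Loss variances require this replacement to be accurate for two copies of the circuit. Tail bounds and high-order unitary designs require it for many copies. The generated Lie algebra identifies the limiting group, and the spectral gap measures how quickly each moment approaches its limit.

We study this question for repeated linear combinations of unitaries (LCUs). A layer applies a branch unitary $U_\ell\in\mathrm U(d)$ when an $L$-level ancilla carries the label $\ell$. Layers alternate with ancilla mixers $C_j$:

$$
W_T=C_TS_T\cdots C_1S_1C_0,\qquad S_j=\sum_{\ell=1}^L|\ell\rangle\langle\ell|\otimes U_\ell^{(j)}. \tag{1}
$$

Koutahi, Kananian, and Jacobsen [1] identified the Lie algebra of this architecture. Their saturation theorem shows that, apart from phases, the only obstructions to full control are operators commuting with every branch. Their variance predictions for (1) assume Haar moments, and they leave convergence to those moments open.

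Operators commuting with every branch are visible in a single copy of the system. This raises two quantitative questions. If no other operator even approximately commutes with the branches, must all moments converge quickly? Can the rate deteriorate when the moment order grows with the dimension?

We show that a single copy determines the rate at every order. If $\gamma$ is the gap of the averaged branch channel and $\Delta$ is the gap of a layer over all representations, then

$$
c\,\gamma\le\Delta\le\gamma
$$

for an absolute constant $c>0$. The branch distributions may be finite, different from one another, close to the identity, or constrained by symmetries.

The main difficulty is uniformity in the order. On $t$ copies, a generator has eigenvalues as large as $t$. A lower bound on its mean square therefore leaves open the possibility that almost all of a vector lies in its kernel. We exclude this possibility by studying a hypothetical slow eigenvector. Its eigenvalue equation forces its four-particle marginals to be nearly equilibrated. After $O(\log t)$ further steps, suitable generators behave like commuting random variables, and a small-ball estimate bounds the weight of their kernels by a negative power of $t$. Polynomial decay in logarithmic time gives a constant gap.

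Section 4 states the main theorem and its consequences for designs and expanders. Section 5 gives the fourth-moment criterion and deduces the main theorem from it. Section 6 treats matchgate branches. The remaining proofs are in the appendices.

## 2 Relation to prior work

**Interleaved and stacked LCUs.** The model (1) and its limiting algebra come from [1, Theorem 5.8]. Khatri, Zohren, and Matos [2] bound loss variances for a different architecture, a product of postselected LCUs. Low-order designs from matchgates doped with non-Gaussian gates are studied in [3]. These works do not give gaps that are uniform in the moment order.

**Gaps in all representations.** Bourgain and Gamburd [4] prove a gap for dense generating sets of $\mathrm{SU}(N)$ with algebraic entries, without control of the dependence on $N$. Haah, Liu, and Tan [5] prove a gap $\Omega(1/t)$ at order $t$ for random Pauli rotations. Baer and Haah [6] remove the dependence on $t$, both for that walk and for brickwork circuits; see [7,8] for refinements. Anshu et al. [9] use this result to construct bounded generating sets of $\mathrm{SU}(N)$ with a uniform gap.

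The existence of uniformly gapped families is therefore known. The constructions in [6,9] use exact relations among Pauli and Clifford operators. Our result applies to arbitrary branch ensembles and characterizes when the uniform gap holds.

**Reduction to a small representation.** For transposition walks on the symmetric group, the gap is attained in the defining representation [10]. Theorem 4.1 is a statement of the same type for (1), up to an absolute constant. For general walks on a compact semisimple group, Varjú [11] passes from a gap in bounded degree to an inverse-polylogarithmic gap in higher degree, with constants depending on the group. Theorem 5.1 has neither loss for the rotation walks that it covers.

**Methods.** Bounding a fixed-order gap by a Casimir operator is the method of [5]. Seeking polynomial decay in logarithmic time follows the strategy of [4], although our decay estimate is obtained differently. Lemma A.2 uses the quantum $\chi^2$-divergence of [12], and Lemma B.2 is a joint measurement of Arthurs–Kelly type [13]. The Cauchy–Schwarz step in Lemma C.1 is modeled on Viola's analysis of sums of small-bias generators [14].

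## 3 Preliminaries

### 3.1 Notation

Representations are continuous, unitary, and finite-dimensional. We write $\|\cdot\|$ for the vector or operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt (HS) norm, and $\|\cdot\|_1$ for the trace norm. The matrix units are $E_{ab}=|a\rangle\langle b|$. Logarithms are natural, and $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

For a representation $\pi$ and a Hermitian generator $X$, define $\widehat X$ by $\pi(e^{i\theta X})=e^{i\theta\widehat X}$. We extend $X\mapsto\widehat X$ complex-linearly. This map preserves commutators.

### 3.2 Branches, mixers, and the limiting group

Fix $L\ge2$ and probability measures $\mu_1,\dots,\mu_L$ on $\mathrm U(d)$. In (1), each $U_\ell^{(j)}$ has law $\mu_\ell$, each $C_j$ is Haar-random on $\mathrm{SU}(L)\otimes I$, and all of these variables are independent.

Let $\mathcal A$ be the unital $*$-algebra generated by the supports of the $\mu_\ell$, and let $\mathcal A'$ be its commutant. In a suitable basis,

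$$
\mathcal A=\bigoplus_{i=1}^qM_{d_i}(\mathbb C)\otimes I_{m_i}.
$$

Every circuit (1) belongs to the unitary group $\widetilde G$ of $M_L(\mathbb C)\otimes\mathcal A$. With $N_i=Ld_i$, this group and its semisimple part are

$$
\widetilde G\cong\prod_i\mathrm U(N_i),\qquad G\cong\prod_i\mathrm{SU}(N_i).
$$

They differ only by one phase in each block.

### 3.3 Two spectral gaps

The first gap concerns one copy of the system and does not involve the ancilla.

**Definition 3.1 (Branch gap).** Let

$$
\Phi(X)=\frac1L\sum_{\ell=1}^L\mathbb E_{U\sim\mu_\ell}\,UXU^\dagger .
$$

The *branch gap* $\gamma$ is the largest number in $[0,1]$ such that $\|\Phi(X)\|_{\rm HS}\le(1-\gamma)\|X\|_{\rm HS}$ for every $X$ that is HS-orthogonal to $\mathcal A'$.

The second gap concerns every moment of the joint circuit. For a representation $\pi$ of $\widetilde G$, let $P$ project onto the vectors fixed by $\mathrm{SU}(L)\otimes I$. Then

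$$
M_\pi=P\,\mathbb E[\pi(S)]\,P,\qquad \mathbb E\,\pi(W_T)=M_\pi^T\quad(T\ge1).
$$

**Definition 3.2 (Uniform gap).** The *uniform gap* is $\Delta=1-\sup_\pi\|M_\pi\|$, where $\pi$ ranges over all representations of $\widetilde G$ with no nonzero $G$-fixed vector.

The only irreducible representations omitted are products of powers of block determinants. Ancilla mixing does not act on them. When $\mathcal A=M_d(\mathbb C)$, the supremum includes every nontrivial irreducible representation of $\mathrm{PU}(Ld)$, and hence every moment order.

## 4 Uniform gaps for interleaved circuits

### 4.1 The branch gap determines the uniform gap

An operator that nearly commutes with the branches gives a slow mode of the joint circuit. The main theorem says that no mode, on any number of copies, is slower than the slowest such operator by more than a constant factor.

**Theorem 4.1 (Uniform gap).** *There is an absolute constant $c\in(0,1]$ such that, for every $L\ge2$, every $d$, and all branch distributions $\mu_1,\dots,\mu_L$,*

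$$
c\,\gamma\le\Delta\le\gamma. \tag{2}
$$

Proof in Section 5.3. The letter $c$ denotes this constant from now on.

**Example 4.2 (Group-valued branches).** If all branches are Haar-random on the same compact group, then $\Phi$ is the projection onto $\mathcal A'$ and $\gamma=1$. The single bound $\Delta\ge c$ thus covers every finite or compact group in every representation, including Pauli, single-qubit product, and matchgate branches.

For the complementary branches of [1, Example 5.5], one branch applies independent uniform $\sigma_x$ rotations to the qubits and the other applies $\sigma_z$ rotations. Each nonidentity Pauli string is an eigenvector of $\Phi$ with eigenvalue $0$ or $1/2$. Hence $\Delta\ge c/2$ on any number of qubits.

**Remark 4.3 (Independence).** The independence of the branches cannot be dropped. If $U_1=\dots=U_L$ in every layer, then $W_T$ is a tensor product of an ancilla unitary and a system unitary, even when $\gamma=1$.

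### 4.2 Unitary designs of every order

An ensemble is a *$t$-design with relative error $\varepsilon$* if its $t$-fold twirl lies between $1-\varepsilon$ and $1+\varepsilon$ times the Haar twirl in the completely positive order. Since (2) does not depend on $t$, a depth linear in $t$ suffices.

**Corollary 4.4 (Designs).** *Suppose that $\mathcal A=M_d(\mathbb C)$ and $\gamma>0$. For every $t\ge1$ and $0<\varepsilon<1$, the circuit $W_T$ is a $t$-design on $\mathrm U(Ld)$ with relative error $\varepsilon$ whenever*

$$
T\ge\frac{2t\log(Ld)+\log(1/\varepsilon)}{c\,\gamma}.
$$

Proof in Appendix E.

### 4.3 Quantum expanders with one control qubit

Unitaries $U_1,\dots,U_k\in\mathrm U(d)$ form a *quantum expander with gap $\gamma_0\in(0,1]$* if

$$
\Big\|\frac1k\sum_jU_jXU_j^\dagger\Big\|_{\rm HS}\le(1-\gamma_0)\|X\|_{\rm HS}\qquad\text{whenever }\operatorname{Tr}X=0.
$$

This is a first-moment condition, and the unitaries may even generate a finite group. Their controlled versions, together with three fixed gates on the control qubit, expand at every order.

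**Corollary 4.5 (Every quantum expander gives a group expander).** *Let $U_1,\dots,U_k$ be a quantum expander with gap $\gamma_0$. Consider the following step on $\mathbb C^2\otimes\mathbb C^d$:*

- *with probability $1/2$, apply the identity;*
- *with probability $1/4$, apply $5^{-1/2}(I\pm2i\sigma_a)\otimes I$, with a uniform sign and uniform $a\in\{x,y,z\}$;*
- *with probability $1/4$, apply $\operatorname{diag}(I,U_j)^{\pm1}$, with a uniform sign and uniform $j$.*

*In every nontrivial irreducible representation of $\mathrm{PU}(2d)$, the average of this step has norm at most $1-c\gamma_0/144$.*

Proof in Appendix E.

Two Haar-random unitaries and their inverses have $\gamma_0\ge1/8$ with probability tending to one as $d\to\infty$ [15]. Two random controlled gates and three fixed one-qubit gates therefore give a uniform gap. The conclusion is also stable: changing each $U_j$ by at most $\gamma_0/4$ in operator norm leaves a quantum expander with gap $\gamma_0/2$, in every dimension.

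## 5 From four moments to all moments

### 5.1 A criterion for random rotations

The next result does not refer to branches or an ancilla. Let $G=\prod_i\mathrm{SU}(N_i)$ be any finite product with $N_i\ge2$, acting on $V=\bigoplus_i\mathbb C^{N_i}$. Let $\mathfrak p$ be the space of block-diagonal Hermitian matrices on $V$ whose blocks are traceless.

Consider a random $Y\in\mathfrak p$ with spectrum in $\{-1,0,1\}$ and an independent uniform angle $\theta\in[0,2\pi)$. Since $e^{2\pi iY}=I$, the operator $\widehat Y$ has integer spectrum in every representation. Writing $\Pi_Y$ for the projector onto its kernel, we have

$$
R_\pi:=\mathbb E\,\pi(e^{i\theta Y})=\mathbb E\,\Pi_Y\succeq0.
$$

We say that $Y$ has *fourth-moment gap* $\beta\in(0,1]$ if this operator, on $V^{\otimes4}\otimes\overline V^{\otimes4}$, is at most $1-\beta$ on the orthogonal complement of the $G$-fixed vectors.

**Theorem 5.1 (Fourth-moment criterion).** *There is an absolute constant $c_0>0$ such that, if $Y$ has fourth-moment gap $\beta$, then*

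$$
\|R_\pi\|\le1-c_0\beta^5
$$

*for every nontrivial irreducible representation $\pi$ of $G$.*

Proof in Appendices A and B.

For example, applying the criterion to the bound of [5] at $t=4$ recovers the constant gap of [6] for random Pauli rotations, with a smaller constant.

### 5.2 Rotations supplied by the branches

Return to the interleaved circuit. Omitting multiplicities, identify $\mathcal A$ with $\bigoplus_iM_{d_i}(\mathbb C)$ and $V$ with $\mathbb C^L\otimes\bigoplus_i\mathbb C^{d_i}$. Let $u$ be Haar-random on the unitary group of $\mathcal A$. Call a random unitary $x\in\mathcal A$ *$\varepsilon$-mixing* if

$$
\|\mathbb E\,x\otimes\bar x-\mathbb E\,u\otimes\bar u\|\le\varepsilon .
$$

Equivalently, its conjugation channel has HS-to-HS norm at most $\varepsilon$ on the orthogonal complement of $\mathcal A'$.

Put $h=\max\{1,\lfloor L/3\rfloor\}$ and $\varepsilon_0=10^{-24}$. Let $x,y$ be independent $\varepsilon_0$-mixing unitaries. A *mixed generator* is a random matrix

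$$
Y=C\Big(\sum_{j=1}^h\big(E_{j,h+j}\otimes w^{(j)}+E_{h+j,j}\otimes w^{(j)\dagger}\big)\Big)C^\dagger , \tag{3}
$$

where each $w^{(j)}$ has the law of $xy$, and $C$ is an independent Haar-random mixer. The $w^{(j)}$ may depend on one another. The matrix $Y$ lies in $\mathfrak p$, and $Y^2$ is a projector.

**Proposition 5.2 (Fourth moments of mixed generators).** *Every mixed generator has fourth-moment gap $\beta_0=10^{-5}$.*

Proof in Appendix C.

It remains to compare these rotations with the original circuit. Words of length $O(1/\gamma)$ in the branches are mixing. The mean-square displacement of a vector along suitable random words grows only linearly with their length.

**Proposition 5.3 (Comparison with the circuit).** *Suppose that $\gamma>0$, and let $\pi$ be a representation of $\widetilde G$ with $\|M_\pi\|=1-\delta>0$. There are a unit vector $\xi$ and a mixed generator $Y$ such that*

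$$
\mathbb E\,\|\pi(e^{i\theta Y})\xi-\xi\|^2\lesssim\delta/\gamma .
$$

Proof in Appendix D.

### 5.3 Proof of the main theorem

*Proof of Theorem 4.1.* In the conjugation representation on $M_{Ld}(\mathbb C)$, the $G$-fixed vectors form $I\otimes\mathcal A'$. A layer maps $I\otimes X$ to $I\otimes\Phi(X)$ on average. Taking $X$ orthogonal to $\mathcal A'$ gives $\Delta\le\gamma$.

For the lower bound, assume $\gamma>0$. Let $\pi$ have no $G$-fixed vector, and write $\|M_\pi\|=1-\delta$. We may assume $\delta<1$. Take $\xi$ and $Y$ from Proposition 5.3. Proposition 5.2 allows us to apply Theorem 5.1 to each irreducible constituent of $\pi|_G$, so

$$
2c_0\beta_0^5\le2\big(1-\langle\xi,R_\pi\xi\rangle\big)=\mathbb E\,\|\pi(e^{i\theta Y})\xi-\xi\|^2\lesssim\delta/\gamma .
$$

Thus $\delta\ge c\gamma$ for an absolute $c>0$. ∎

## 6 Matchgate branches at finite depth

Take Haar-random full-matchgate branches on $n\ge2$ qubits, so that $d=2^n$. Their algebra $\mathcal A$ consists of all parity-preserving operators, and $\gamma=1$. For an input state $\rho$ and a parity-preserving observable $O$ with $\|O\|\le1$, consider the block loss

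$$
f(W)=\operatorname{Tr}\big[(E_{11}\otimes O)\,W(E_{11}\otimes\rho)W^\dagger\big].
$$

Let $\bar f$ and $v_{\rm Haar}$ be its mean and variance under joint Haar sampling. The bound in [1, Theorem 7.1(ii)] gives $v_{\rm Haar}\le2^n/(L^24^{n-1}-1)$. We can now replace the sampling assumption by a condition on depth.

**Corollary 6.1 (Finite-depth concentration).** *For every $L\ge2$ and $T\ge1$,*

$$
\big|\operatorname{Var}f(W_T)-v_{\rm Haar}\big|\le2^{n+1}e^{-cT}.
$$

*Moreover, there is an absolute constant $a$ such that, for $an\le T\le2^{n/4}$,*

$$
\Pr\big[\,|f(W_T)-\bar f|\ge2^{-n/4}\big]\le2e^{-cT/32}.
$$

Proof in Appendix E.

Thus $O(n)$ layers suffice for exponential loss concentration. The second estimate shows that exceptional initializations continue to become exponentially rarer up to exponential depth. Its proof uses moments of order proportional to $T/n$, and therefore needs the uniformity in Theorem 4.1.

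## 7 Conclusion

For independent branches and Haar-random ancilla mixing, the gap of one system channel determines the uniform gap of the joint circuit up to an absolute constant. A first-moment calculation therefore certifies high-order designs, tail bounds, and expansion in all representations.

We have not optimized the constants, and the value of $c$ given by the proof is very small. We do not know whether the power $\beta^5$ in Theorem 5.1 can be replaced by $\beta$, or whether two moments suffice in place of four. The depth bounds in Corollaries 4.4 and 6.1 are sufficient conditions; particular ensembles may converge sooner.

## Appendix A. Moments of a slow eigenvector

Appendices A and B use the setting of Theorem 5.1. Fix a nontrivial irreducible representation $\pi=\bigotimes_i\pi_i$ of $G$, and let $\tau$ be the normalized trace on its space.

The gap hypothesis passes to every representation whose irreducible constituents occur in $\operatorname{End}(V)^{\otimes4}$. These include $\operatorname{End}(V)^{\otimes j}$ for $j\le4$, the adjoint representation, and quotients of its tensor square.

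### A.1 The scale of a representation

For an HS-orthonormal basis $\{F_{i,b}\}_b$ of the $i$th block of $\mathfrak p$, the Casimir operator $\Omega_i=\sum_b\widehat F_{i,b}^{\,2}$ is a scalar in $\pi$. Define

$$
s=\sum_i\Omega_i/N_i .
$$

This number controls both the tensor order of $\pi$ and the typical size of its generators.

**Lemma A.1 (Casimir scale).**

1. *The representation $\pi$ embeds in a tensor product of $p$ factors, each equal to $V$ or $\overline V$, with $1\le p\le2s$. In particular, $s\ge1/2$.*
2. *For $X=\bigoplus_iX_i\in\mathfrak p$,*
$$
\tau(\widehat X^2)=\sum_i\frac{\Omega_i\operatorname{Tr}X_i^2}{N_i^2-1}\le\frac43s\|X\|^2 .
$$
3. *For $X\in\mathfrak p$, we have $\tau(\widehat X^4)\le768\,s^2\|X\|^4$.*

*Proof.* (1) Let $\nu_1\ge\dots\ge\nu_{N_i}$ be the integer highest weight of $\pi_i$, shifted so that a median entry is zero. Then $\pi_i$ occurs in a product of $p_i=\sum_a|\nu_a|$ defining or conjugate representations. With $\bar\nu$ the mean entry, the Casimir formula is

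$$
\Omega_i=\sum_a(\nu_a-\bar\nu)^2+\sum_{a<b}(\nu_a-\nu_b).
$$

A median minimizes the sum of absolute deviations, so $\sum_a|\nu_a-\nu_b|\ge p_i$ for each $b$. Hence $\Omega_i\ge N_ip_i/2$. Take $p=\sum_ip_i$.

(2) Terms from different blocks have zero trace. On each block an invariant quadratic form is a multiple of $\operatorname{Tr}X_i^2$, and summing over the basis determines the multiple. The inequality uses $N_i^2/(N_i^2-1)\le4/3$.

(3) We compare $X$ with the Gaussian matrix $Z=\sum_{i,b}N_i^{-1/2}g_{i,b}F_{i,b}$, where the $g_{i,b}$ are independent standard normal variables. It satisfies $\mathbb E\widehat Z^2=sI$. Wick's formula and the inequality $\tau(ABAB)\le\tau(A^2B^2)$ for Hermitian $A,B$ give $\mathbb E\tau(\widehat Z^4)\le3s^2$.

Fix a block of size $N$. The same calculation gives

$$
N^{-1}\mathbb E\operatorname{Tr}Z_i^2=v:=1-N^{-2},\qquad N^{-1}\mathbb E\operatorname{Tr}Z_i^4\le3v^2 .
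$$

By Hölder's inequality, $N^{-1}\mathbb E\operatorname{Tr}|Z_i|\ge\sqrt{v/3}\ge1/2$.

Let $z_1\ge\dots\ge z_N$ be the eigenvalues of $Z_i$. Their partial sums are concave in the number of terms, vanish at $0$ and $N$, and have maximum $\frac12\operatorname{Tr}|Z_i|$. Therefore

$$
\mathbb E\sum_{a\le k}z_a\ge\frac{\min(k,N-k)}{2N}\,\mathbb E\operatorname{Tr}|Z_i|\ge\frac14\min(k,N-k).
$$

If $\|X\|\le1$, the corresponding partial sums for $X_i$ are at most $\min(k,N-k)$. The spectrum of $X_i$ is thus majorized by $4\mathbb Ez$, and is a convex combination of its permutations.

Let $Z^\downarrow$ be the diagonal matrix of eigenvalues of $Z$, sorted within each block. We have shown that $X$ is a convex combination of $G$-conjugates of $4\mathbb EZ^\downarrow$. The function $X\mapsto\tau(\widehat X^4)$ is convex and $G$-invariant, so Jensen's inequality gives $\tau(\widehat X^4)\le4^4\cdot3s^2$. ∎

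The gap also gives a lower bound on the size of $Y$. Since $\operatorname{ad}_Y$ has integer spectrum, its square dominates the projector onto the complement of its kernel. Thus $\mathbb E\|[Y,F_{i,b}]\|_{\rm HS}^2\ge\beta$. Summing over $b$ gives $2N_i\,\mathbb E\operatorname{Tr}Y_i^2\ge\beta(N_i^2-1)$. By Lemma A.1(2),

$$
\mathbb E\,\tau(\widehat Y^2)\ge\beta s/2. \tag{4}
$$

### A.2 Equilibration without a dimension factor

For an arbitrary initial state, converting a gap to a trace-distance bound costs a power of the dimension. For a slow eigenvector, positivity removes this factor.

**Lemma A.2 (Equilibration).** *Let $\xi$ be a unit vector with $R_\pi\xi=\lambda\xi$ and $\lambda^2\ge1-\beta/2$. Let $g$ be a product of $m$ independent rotations, and set $\omega=\mathbb E\,\pi(g)|\xi\rangle\langle\xi|\pi(g)^\dagger$. Then*

$$
\omega\succeq\lambda^{2m}|\xi\rangle\langle\xi|. \tag{5}
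$$

*For $j\le4$ and $X_1,\dots,X_j\in\mathfrak p$ of norm at most one,*

$$
\big|\operatorname{Tr}(\omega\widehat X_1\cdots\widehat X_j)-\tau(\widehat X_1\cdots\widehat X_j)\big|\le(2s)^j(1-\beta)^m. \tag{6}
$$

*Proof.* The random vector $\pi(g)\xi$ has mean $\lambda^m\xi$ and positive semidefinite covariance. This proves (5).

Embed $\pi$ as in Lemma A.1(1), and fix a set $J$ of at most four tensor factors. Write $\xi_J,\omega_J,\tau_J$ for the marginals of $|\xi\rangle\langle\xi|$, of $\omega$, and of the maximally mixed state on the space of $\pi$. Let $\Psi$ be the one-step twirl on these factors. Then $\omega_J=\Psi^m(\xi_J)$, and (5) with $m=1$ gives $\lambda^2\xi_J\preceq\Psi(\xi_J)$.

By Schur's lemma, the Haar twirl of $\xi_J$ is $\tau_J$. This matrix commutes with $G$, and its support contains that of $\xi_J$. Taking inverses on this support, set

$$
B=\tau_J^{-1/4}\xi_J\tau_J^{-1/4}=\tau_J^{1/2}+B_0 .
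$$

The Haar twirl of $B$ is $\tau_J^{1/2}$, so $B_0$ is orthogonal to the $G$-invariant matrices. We have $B\succeq0$ and $\lambda^2B\preceq\Psi(B)$. Pairing the latter inequality with $B$ gives

$$
\lambda^2\big(1+\|B_0\|_{\rm HS}^2\big)\le\operatorname{Tr}\big(B\,\Psi(B)\big)\le1+(1-\beta)\|B_0\|_{\rm HS}^2 .
$$

Since $\lambda^2\ge1-\beta/2$, it follows that $\|B_0\|_{\rm HS}\le1$. Hölder's inequality with exponents $4,2,4$ now yields

$$
\|\omega_J-\tau_J\|_1=\|\tau_J^{1/4}\Psi^m(B_0)\tau_J^{1/4}\|_1\le(1-\beta)^m .
$$

Finally, $\widehat X_1\cdots\widehat X_j$ is a sum of $p^j\le(2s)^j$ operators of norm at most one, each acting on at most four factors. This proves (6). ∎

## Appendix B. The fourth-moment criterion

We first prove a small-ball estimate for classical trigonometric polynomials. We then construct classical random variables that approximate a family of generators, and apply both results to a slow eigenvector.

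### B.1 A small-ball estimate

**Lemma B.1 (Negative moments).** *Let $f$ be a nonzero Hilbert-space-valued trigonometric polynomial in $r$ angles, of degree at most two in each. For independent uniform angles,*

$$
\mathbb E_\theta\|f(\theta)\|^{-1/8}\le3^r\|f\|_{L^2}^{-1/8}.
$$

*Proof.* Let $r=1$. Project $f$ onto the direction of its largest Fourier coefficient. The resulting scalar polynomial $f_0$ satisfies $|f_0|\le\|f\|$ pointwise and $\sup|f_0|\ge\|f\|_{L^2}/\sqrt5$.

Factor $|f_0(\theta)|=a\prod_j|e^{i\theta}-\zeta_j|$, with at most four factors. For $\zeta=|\zeta|e^{i\phi}$,

$$
(1+|\zeta|)\,\big|\sin\tfrac{\theta-\phi}2\big|\le|e^{i\theta}-\zeta|\le1+|\zeta| .
$$

Hence $|f_0(\theta)|\ge\sup|f_0|\cdot\prod_j|\sin\frac{\theta-\phi_j}2|$. Since $|\sin(\theta/2)|\ge|\theta|/\pi$ on $[-\pi,\pi]$, we have $\mathbb E|\sin(\theta/2)|^{-1/2}\le2$. Hölder's inequality proves the claim with constant $2\cdot5^{1/16}<3$.

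For general $r$, first integrate over $\theta_1$. Then regard $f$ as an $L^2(d\theta_1)$-valued polynomial in the remaining angles, and use induction. ∎

### B.2 An approximate joint distribution

Generators of size $\sqrt s$ have products of size $s$, whereas their commutators are again generators of size $\sqrt s$. This separation permits an approximate joint measurement.

**Lemma B.2 (Classical approximation).** *Let $s\ge1$, and let $\psi$ be a unit vector in a representation of $G$ such that*

$$
\|\widehat X\psi\|\lesssim\sqrt s\,\|X\|,\qquad\|\widehat X\widehat X'\psi\|\lesssim s\,\|X\|\|X'\|\qquad(X,X'\in\mathfrak p). \tag{7}
$$

*Let $X_1,\dots,X_K\in\mathfrak p$, and suppose that $A(u)=\sum_au_aX_a$ satisfies $\|A(u)\|\le|u|$ for all $u\in\mathbb R^K$. There is a random vector $z\in\mathbb R^K$ such that, for all $v\in\mathbb R^K$ and $\kappa\in\mathbb R$,*

$$
\big|\mathbb Ee^{iv\cdot z}-\langle\psi,e^{i\widehat{A(v)}}\psi\rangle\big|\lesssim s^{2/5}|v|^2+\sqrt K\,s^{3/10}|v|, \tag{8}
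$$

$$
\mathbb E\big(|z|^2-\kappa\big)^2\lesssim\Big\|\Big(\sum_a\widehat X_a^2-\kappa\Big)\psi\Big\|^2+K^3s^{8/5}. \tag{9}
$$

*Proof.* In this proof $\pi$ denotes the representation containing $\psi$. Set $\eta=s^{-1/5}$, and let $\varphi$ be the square root of the density of $\mathcal N(0,\eta^2I_K)$. Define

$$
\mathcal U(u)=\pi(e^{iA(u)}),\qquad F(u)=\varphi(u)\,\mathcal U(u)\psi .
$$

This is a Schwartz function of unit $L^2$ norm. Let $z$ have density

$$
(2\pi)^{-K}\Big\|\int e^{-iu\cdot z}F(u)\,du\Big\|^2 .
$$

*Step 1: characteristic functions.* For $A,B\in\mathfrak p$, consider the path $g(x)=e^{-ixB}e^{-ixA}e^{ix(A+B)}$ in $G$. Differentiation gives

$$
g'(x)g(x)^{-1}=i\,e^{-ixB}\big(e^{-ixA}Be^{ixA}-B\big)e^{ixB}.
$$

Thus $g^{-1}g'\in i\mathfrak p$ has norm at most $2x\|A\|\|B\|$. Integrating over $0\le x\le1$ and using (7), we obtain

$$
\|\pi(e^{-iA}e^{i(A+B)})\psi-\pi(e^{iB})\psi\|\lesssim\sqrt s\,\|A\|\|B\|. \tag{10}
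$$

By Plancherel's theorem,

$$
\mathbb Ee^{iv\cdot z}=\int\varphi(u)\varphi(u+v)\,\langle\psi,\mathcal U(u)^\dagger\mathcal U(u+v)\psi\rangle\,du .
$$

Apply (10) with $A=A(u)$ and $B=A(v)$. Estimate (8) follows from

$$
\int\varphi(u)\varphi(u+v)\,du=e^{-|v|^2/(8\eta^2)},\qquad\int|u|\,\varphi(u)\varphi(u+v)\,du\le\eta\sqrt K .
$$

*Step 2: the squared length.* Put

$$
X_a(u)=\int_0^1e^{-ixA(u)}X_ae^{ixA(u)}\,dx\in\mathfrak p .
$$

Then $\partial_a\mathcal U=i\,\mathcal U\widehat{X_a(u)}$. Since $\|X_a\|\le1$,

$$
\|X_a(u)\|\le1,\qquad\|X_a(u)-X_a\|\le|u|,\qquad\|\partial_aX_a(u)\|\le1 .
$$

Differentiating twice gives

$$
-\partial_a^2F-\varphi\,\mathcal U\widehat X_a^2\psi
=\mathcal U\Big[\varphi\big(\widehat{X_a(u)}^2-\widehat X_a^2\big)-i\varphi\,\widehat{\partial_aX_a(u)}-2i(\partial_a\varphi)\widehat{X_a(u)}-\partial_a^2\varphi\Big]\psi .
$$

By (7), the four terms have $L^2$ norms bounded by constant multiples of $s\eta\sqrt K$, $\sqrt s$, $\sqrt s/\eta$, and $\eta^{-2}$. Each of these is at most $\sqrt K s^{4/5}$. Plancherel's theorem identifies the left side of (9) with $\|(-\sum_a\partial_a^2-\kappa)F\|_{L^2}^2$. Summing over $a$ and squaring proves (9). ∎

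### B.3 Proof of Theorem 5.1

Let $\lambda=\|R_\pi\|$, and let $\xi$ be a unit eigenvector with this eigenvalue. We may assume that $1-\lambda<\beta/16$.

*Step 1: equilibrate four moments.* Apply Lemma A.2 with

$$
m=\big\lceil4\beta^{-1}\log(8s/\beta)\big\rceil .
$$

The error in (6) is then at most

$$
\beta^4/(1024s^2)\quad\text{for }j=2,\qquad\beta^4/256\quad\text{for }j=4. \tag{11}
$$

Let $\psi$ be a purification of $\omega$, with $G$ acting trivially on the purifying factor. Lemma A.1, Hölder's inequality for $\tau$, and (11) show that $\psi$ satisfies (7).

*Step 2: a bound with a logarithmic loss.* By (4), (11), and $s\ge1/2$,

$$
\mathbb E\operatorname{Tr}(\omega\widehat Y^2)\ge\beta s/4,\qquad\mathbb E\operatorname{Tr}(\omega\widehat Y^4)\lesssim s^2 .
$$

Sample $Y$ and measure $\widehat Y$ in the state $\omega$. By Cauchy–Schwarz, the outcome is nonzero with probability $\gtrsim\beta^2$. By (5), it is zero with probability at least $\lambda^{2m+1}$. Since $1-\lambda^{2m+1}\le(2m+1)(1-\lambda)$,

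$$
1-\lambda\gtrsim\frac{\beta^3}{\log(8s/\beta)}. \tag{12}
$$

The remaining steps remove the logarithm for large $s$. In them we assume $s\ge1$.

*Step 3: a family of generators that often annihilate the state.* By (4) and Lemma A.1(2), the inequality $\tau(\widehat Y^2)\ge\beta s/4$ holds with probability at least $3\beta/16$. By Markov's inequality, $\|\Pi_Y\xi\|^2<1/2$ holds with probability at most $2(1-\lambda)<\beta/8$. We can therefore fix a value $Y_0$ with

$$
\kappa:=\tau(\widehat Y_0^2)\ge\beta s/4,\qquad\|\Pi_{Y_0}\xi\|^2\ge1/2 .
$$

Set $r=\lfloor(\log s)/200\rfloor$, and take independent copies $Y_1,\dots,Y_r$ of $Y$. Define

$$
g(\theta)=e^{i\theta_rY_r}\cdots e^{i\theta_1Y_1},\qquad X(\theta)=g(\theta)Y_0g(\theta)^\dagger .
$$

Average over the $Y_j$ and over independent uniform angles. Equation (5) and Jensen's inequality give

$$
\mathbb E\operatorname{Tr}(\omega\Pi_{X(\theta)})\ge\lambda^{2m}\,\mathbb E\|\Pi_{Y_0}\pi(g(\theta))^\dagger\xi\|^2\ge\tfrac12\lambda^{2m+2r}. \tag{13}
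$$

*Step 4: their mean square concentrates.* For fixed $Y_1,\dots,Y_r$, set $Q=\mathbb E_\theta\widehat{X(\theta)}^2$. Let $\Psi_Y$ average conjugation by $e^{i\theta\widehat Y}$ over $\theta$. It is an orthogonal projection for the inner product $\langle A,B\rangle_\tau=\tau(A^\dagger B)$, and

$$
Q-\kappa=\Psi_{Y_r}\cdots\Psi_{Y_1}(\widehat Y_0^2-\kappa).
$$

Consider the traceless operators in the span of $I$ and the products $\widehat X\widehat X'$. This $G$-invariant space contains $\widehat Y_0^2-\kappa$. It has no fixed vector, by Schur's lemma, and its constituents occur in the tensor square of the adjoint representation. Every $B$ in it therefore satisfies

$$
\mathbb E\|\Psi_YB\|_\tau^2=\langle B,\mathbb E\Psi_YB\rangle_\tau\le(1-\beta)\|B\|_\tau^2 .
$$

Iterating and using Lemma A.1(3) gives $\mathbb E\,\tau((Q-\kappa)^2)\le768s^2(1-\beta)^r$. Since $\|X(\theta)\|\le1$ and $\kappa\le4s/3$, the errors (11) change this quantity by at most one when $\tau$ is replaced by $\omega$. Hence

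$$
\mathbb E\|(Q-\kappa)\psi\|^2\le768s^2(1-\beta)^r+1. \tag{14}
$$

*Step 5: pass to classical variables.* Again fix $Y_1,\dots,Y_r$. Their spectra lie in $\{-1,0,1\}$, so $X(\theta)$ has degree at most two in each angle. Let $e_1,\dots,e_K$, with $K=5^r$, be the orthonormal basis formed from products of

$$
1,\quad\sqrt2\cos\theta_j,\quad\sqrt2\sin\theta_j,\quad\sqrt2\cos2\theta_j,\quad\sqrt2\sin2\theta_j .
$$

The vector $e(\theta)=(e_a(\theta))_a$ has squared length $K$. Write $X(\theta)=\sum_ae_a(\theta)X_a$. Then $Q=\sum_a\widehat X_a^2$, and

$$
\Big\|\sum_au_aX_a\Big\|=\big\|\mathbb E_\theta[(u\cdot e(\theta))X(\theta)]\big\|\le|u| .
$$

Lemma B.2 thus supplies a random vector $z$, independent of $\theta$.

Set $b=s^{-2/5}$. Apply (8) with $v=b\zeta e(\theta)$, and average over a standard normal variable $\zeta$. This gives

$$
\operatorname{Tr}(\omega\Pi_{X(\theta)})\le\big\langle\psi,e^{-b^2\widehat{X(\theta)}^2/2}\psi\big\rangle\le\mathbb E_z\,e^{-b^2(z\cdot e(\theta))^2/2}+O(Ks^{-1/10}). \tag{15}
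$$

Chebyshev's inequality, (9), and (14) give, on average over the $Y_j$,

$$
\Pr\big[|z|^2<\kappa/2\big]\lesssim\beta^{-2}\big((1-\beta)^r+K^3s^{-2/5}\big). \tag{16}
$$

For fixed $z$, the polynomial $z\cdot e(\theta)$ has $L^2$ norm $|z|$. If $|z|^2\ge\kappa/2$, Lemma B.1 and the inequality $e^{-x^2/2}\le|x|^{-1/8}$ imply

$$
\mathbb E_\theta\,e^{-b^2(z\cdot e(\theta))^2/2}\le3^r(b|z|)^{-1/8}\lesssim\beta^{-1/16}\,3^rs^{-1/80}. \tag{17}
$$

*Step 6: compare the bounds.* Our choice of $r$ gives

$$
K\le s^{1/100},\qquad3^rs^{-1/80}\le s^{-1/200},\qquad(1-\beta)^r\le3s^{-\beta/200}.
$$

Combining (13) with (15)–(17), we find an absolute constant $a_0\ge8$ such that

$$
\lambda^{2m+2r}\le a_0\beta^{-2}s^{-\beta/200}.
$$

Put $s_0=(a_0\beta^{-2})^{400/\beta}$. If $s\ge s_0$, the right side is at most $s^{-\beta/400}$, while $m+r\le10\beta^{-1}\log s$. Thus $\lambda\le e^{-\beta^2/8000}$.

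If $s<s_0$, then $\log(8s/\beta)\lesssim\beta^{-2}$, and (12) gives $1-\lambda\gtrsim\beta^5$. The two cases prove the theorem. ∎

## Appendix C. Fourth moments of mixed generators

The square of a generator on a tensor product contains both $w\otimes\bar w$ and $w\otimes w^\dagger$. The mixing hypothesis controls the first. Partial transposition can increase norms by a dimension factor, so the second requires a separate estimate.

**Lemma C.1 (Two mixing steps).** *Let $x,y\in\mathcal A$ be independent and $\varepsilon$-mixing, with $0<\varepsilon\le1$. For $w=xy$ and Haar-random $u$,*

$$
\|\mathbb E\,w\otimes w^\dagger-\mathbb E\,u\otimes u^\dagger\|\le5\varepsilon^{1/4}.
$$

*Proof.* Both $w$ and $w^\dagger$ are $\varepsilon^2$-mixing. It suffices to compare the blocks

$$
H=\mathbb E\,w_i\otimes w_j^\dagger,\qquad H_0=\mathbb E\,u_i\otimes u_j^\dagger=\delta_{ij}\,\mathrm{SWAP}/d_i .
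$$

Taking adjoints and exchanging factors if necessary, assume that $D:=d_j\ge d_i$. Partial transposition preserves the HS norm, so $\|H-H_0\|\le\varepsilon^2D$. This settles the case $D\le1/\varepsilon$.

Now let $D>1/\varepsilon$, so that $\|H_0\|\le\varepsilon$. Fix unit vectors $\chi,\phi$. Split the Schmidt decomposition of $\phi$ as $\phi_1+\phi_2$, according to whether a squared Schmidt coefficient is at most or greater than $1/(\varepsilon D)$. Their marginals on the second factor satisfy

$$
\varrho_1\preceq I/(\varepsilon D),\qquad\operatorname{rank}\varrho_2\le\varepsilon D .
$$

*Step 1: small Schmidt coefficients.* Put $H_1=\mathbb E\,y_i\otimes y_j^\dagger$. Then $H=\mathbb E_x(x_i\otimes I)H_1(I\otimes x_j^\dagger)$. Let $y'$ be an independent copy of $y$, and write $Z=y_j'y_j^\dagger$. Cauchy–Schwarz gives

$$
\begin{aligned}
|\langle\chi,H\phi_1\rangle|^2
&\le\mathbb E_x\|H_1(I\otimes x_j^\dagger)\phi_1\|^2\\
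&=\mathbb E_{y,y'}\big\langle\phi_1,\big(y_i'^\dagger y_i\otimes\mathbb E_x[x_jZx_j^\dagger]\big)\phi_1\big\rangle\\
&\le(\varepsilon D)^{-1/2}\,\mathbb E_{y,y'}\big\|\mathbb E_x[x_jZx_j^\dagger]\big\|_{\rm HS}\\
&\le\varepsilon^{-1/2}\big(\varepsilon+\mathbb E|\operatorname{Tr}Z|/D\big).
\end{aligned}
$$

Moreover, $\mathbb E|\operatorname{Tr}Z|^2=\|\mathbb E\,y_j\otimes\bar y_j\|_{\rm HS}^2\le1+\varepsilon^2D^2\le2\varepsilon^2D^2$. Hence $|\langle\chi,H\phi_1\rangle|^2\le3\sqrt\varepsilon$.

*Step 2: large Schmidt coefficients.* Suppose that two vectors of norm at most one have marginals $A,B$. By Uhlmann's theorem and Hölder's inequality, their squared overlap is at most

$$
\|A^{1/2}B^{1/2}\|_1^2\le\|A^{1/4}B^{1/4}\|_{\rm HS}^2=\operatorname{Tr}(A^{1/2}B^{1/2}).
$$

Let $A$ be the second marginal of $\chi$. Applying this bound to $\chi$ and $(w_i\otimes w_j^\dagger)\phi_2$ gives

$$
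|\langle\chi,H\phi_2\rangle|^2\le\mathbb E\operatorname{Tr}\big(A^{1/2}w_j^\dagger\varrho_2^{1/2}w_j\big)\le\frac{\operatorname{Tr}A^{1/2}\operatorname{Tr}\varrho_2^{1/2}}D+\varepsilon^2\le2\sqrt\varepsilon .
$$

Thus $\|H-H_0\|\le(\sqrt3+\sqrt2+1)\varepsilon^{1/4}$. ∎

*Proof of Proposition 5.2.* We work on $V^{\otimes4}\otimes\overline V^{\otimes4}$. There $\widehat X$ is a sum of eight one-factor operators, equal to $X$ on $V$ and $-X^{\mathsf T}$ on $\overline V$. In particular, $\|\widehat X\|\le8\|X\|$.

*Step 1: replace the words by Haar unitaries.* Averaging (3) over diagonal ancilla phases removes all terms of $Y\otimes Y$ except those containing $E_{ab}\otimes E_{ba}$. The Haar twirl of each such tensor is $(\mathrm{SWAP}-I/L)/(L^2-1)$. Hence

$$
\mathbb E\,Y\otimes Y=\frac h{L^2-1}\,(\mathrm{SWAP}-I/L)\otimes\mathbb E\big(w\otimes w^\dagger+w^\dagger\otimes w\big). \tag{18}
$$

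The operator $\mathrm{SWAP}-I/L$ and its partial transpose have norm at most $L$, and $2hL/(L^2-1)\le4/3$.

Let $Y_*$ be defined by (3) with Haar-random $w^{(j)}$. The one-factor terms of $\mathbb E\widehat Y^2$ and $\mathbb E\widehat Y_*^2$ agree, because $Y^2$ does not depend on the $w^{(j)}$. Each of the 56 other terms differs by at most $7\varepsilon_0^{1/4}$. For two factors of the same type this follows from Lemma C.1, and for opposite types it follows from the mixing hypothesis. Therefore

$$
\|\mathbb E\widehat Y^2-\mathbb E\widehat Y_*^2\|\le400\,\varepsilon_0^{1/4}<1/440. \tag{19}
$$

Let $\Omega_i'$ be the part of the Casimir sum $\Omega_i$ coming from generators whose ancilla factor is traceless. Equation (18) for $Y_*$, together with $h\ge L/5$, gives

$$
\mathbb E\widehat Y_*^2=\frac{2h}{L^2-1}\sum_i\frac{\Omega_i'}{d_i}\succeq\frac25\sum_i\frac{\Omega_i'}{N_i}. \tag{20}
$$

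*Step 2: recover the full Casimir operator.* Fix a block $i$ and a vector $\xi$. Let $A$ be uniform among the nonidentity Weyl (generalized Pauli) matrices of size $L$. Let $B$ be uniform among all Weyl matrices of size $d_i$. These form orthogonal unitary bases of the respective matrix spaces, so

$$
\langle\xi,\Omega_i'\xi\rangle=\frac{(L^2-1)d_i^2}{N_i}\,\alpha,\qquad\alpha:=\mathbb E\|\widehat{A\otimes B}\,\xi\|^2 .
$$

For a nonidentity Weyl matrix $Z$ of size $d_i$, we have $B^\dagger ZB=\zeta_BZ$, where $|\zeta_B|=1$ and $\mathbb E\zeta_B=0$. Consequently,

$$
[A\otimes B,\ A^\dagger\otimes B^\dagger Z]=(1-\zeta_B)\,I\otimes Z,\qquad\mathbb E|1-\zeta_B|^2=2 .
$$

Up to a phase, the second entry of this commutator has the same law as the first. Both are represented by operators of norm at most eight. It follows that

$$
2\|\widehat{I\otimes Z}\,\xi\|^2\le64\,\mathbb E\Big(\|\widehat{A\otimes B}\,\xi\|+\|\widehat{A^\dagger\otimes B^\dagger Z}\,\xi\|\Big)^2\le256\,\alpha .
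$$

Summing over $Z$ and dividing by $N_i$ gives $\Omega_i-\Omega_i'\preceq\frac{128}{L^2-1}\Omega_i'$. Thus $\Omega_i\preceq44\,\Omega_i'$.

*Step 3: conclude.* By Lemma A.1(1), $\sum_i\Omega_i/N_i\succeq1/2$ on the complement of the $G$-fixed vectors. On that space, (19) and (20) give $\mathbb E\widehat Y^2\succeq1/220-1/440=1/440$. Finally, $I-\Pi_Y\succeq\widehat Y^2/64$, so the gap is at least $1/28160>10^{-5}$. ∎

## Appendix D. Comparison with the interleaved circuit

*Proof of Proposition 5.3.* Choose unit singular vectors with $M_\pi\xi=(1-\delta)\xi'$. Both $\xi$ and $\xi'$ are fixed by every mixer. Define

$$
|g|_\xi=\|\pi(g)\xi-\xi\|,\qquad e(S)=\|\pi(S)\xi-\xi'\| .
$$

The function $|\cdot|_\xi$ is subadditive, invariant under inversion, and zero on mixers. We use three further facts.

First, a random branch layer satisfies $\mathbb Ee(S)^2=2\delta$. Permuting its diagonal blocks leaves $e(S)$ unchanged, because a permutation matrix is a scalar multiple of a mixer.

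Second, any two layers satisfy

$$
|S'^{-1}S|_\xi\le e(S)+e(S'). \tag{21}
$$

Third, suppose that $D$ has the same law as $D^{-1}$. Then $\mathbb E\pi(D)$ is a Hermitian contraction. The inequality $1-x^j\le j(1-x)$ on $[-1,1]$ gives, for independent copies,

$$
\mathbb E|D_1\cdots D_j|_\xi^2\le j\,\mathbb E|D|_\xi^2. \tag{22}
$$

Let $U,U'$ be independent with law $\bar\mu=L^{-1}\sum_\ell\mu_\ell$. The conjugation channel of $U'^\dagger U$ is $\Phi^\dagger\Phi$. A product of

$$
k=\lceil\gamma^{-1}\log(1/\varepsilon_0)\rceil
$$

independent copies of $U'^\dagger U$ is therefore $\varepsilon_0$-mixing. We will realize (3) with each $w^{(j)}$ distributed as a product of $2k$ such copies.

*Case 1: $L\ge3$.* Let $S$ be a random branch layer with its diagonal blocks placed in uniformly random order. Construct $S'$ as follows.

- With probability $1-1/L$, exchange the blocks at positions $j$ and $2h+j$ for every $j\le h$.
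- With probability $1/L$, resample the blocks at positions $1,\dots,h$, each from its own branch distribution.

The pair $(S,S')$ is exchangeable. Thus $D=S'^{-1}S$ has the same law as its inverse, and (21) gives $\mathbb E|D|_\xi^2\le8\delta$.

For $j\le h$, block $h+j$ of $D$ is the identity. Block $j$ has the law of $U'^\dagger U$: its two branch labels are uniformly distinct with probability $1-1/L$ and uniformly equal otherwise, and its two factors are independent given their labels.

Let $B=D_1\cdots D_{2k}$ and $Y_0=\sum_{j\le h}(E_{j,h+j}+E_{h+j,j})\otimes I$. With an independent Haar-random mixer $C$, the matrix $Y=CBY_0B^{-1}C^{-1}$ is a mixed generator. Since $e^{i\theta Y_0}$ is a mixer, (22) yields

$$
\mathbb E|e^{i\theta Y}|_\xi^2\le4\,\mathbb E|B|_\xi^2\le64k\delta .
$$

*Case 2: $L=2$.* There is no third position in which to leave the unwanted factors. We instead confine them to powers of one unitary.

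Sample a reference layer $\widetilde S=\operatorname{diag}(\widetilde U_1,\widetilde U_2)$. Choose $b\in\{1,2\}$ uniformly, sample a fresh $U\sim\mu_b$, and set $S=\operatorname{diag}(U,\widetilde U_{3-b})$. Unconditionally, $S$ is a randomly ordered branch layer. We may therefore fix $\widetilde S$ so that

$$
e(\widetilde S)^2+\mathbb E\big[e(S)^2\mid\widetilde S\big]\le4\delta .
$$

Put $v=\widetilde U_1^\dagger\widetilde U_2$. For an independent copy $S'$ of $S$,

$$
D=S'^{-1}S=\operatorname{diag}(U'^\dagger U,\ v^{\,b'-b}).
$$

This matrix has the same law as its inverse, and $\mathbb E|D|_\xi^2\le16\delta$. Hence

$$
B=D_1\cdots D_{2k}=\operatorname{diag}(w,v^J),\qquad\mathbb E|B|_\xi^2\le32k\delta,\qquad\mathbb EJ^2=k,
$$

and $w$ has the required law.

Write $Y[x]=E_{12}\otimes x+E_{21}\otimes x^\dagger$. Then $Y[w]=B\,Y[v^J]B^{-1}$. The rotations generated by $Y[I]$ are mixers, and $Y[v]=\widetilde S^{-1}Y[I]\widetilde S$. Moreover,

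$$
F=\operatorname{diag}(v,v^{-1})=\widetilde S^{-1}\operatorname{diag}(\widetilde U_2,\widetilde U_1)
$$

satisfies $|F|_\xi\le2e(\widetilde S)$ and $F\,Y[v^j]F^{-1}=Y[v^{j+2}]$.

By (21) and the invariance of $\xi'$ under mixers, the rotations generated by $Y[v]$ displace $\xi$ by at most $2e(\widetilde S)$. We obtain $Y[v^J]$ from $Y[I]$ or $Y[v]$ by at most $(|J|+1)/2$ conjugations by $F^{\pm1}$. Therefore

$$
|e^{i\theta Y[w]}|_\xi\le2|B|_\xi+(2|J|+4)\,e(\widetilde S).
$$

The mean square of the right side is at most $600k\delta$. Conjugation by an independent mixer does not change the left side, and makes $Y[w]$ a mixed generator.

In both cases, $k\lesssim1/\gamma$ completes the proof. ∎

## Appendix E. Designs, expanders, and concentration

*Proof of Corollary 4.4.* The center of $\mathrm U(Ld)$ acts trivially in $W\mapsto W^{\otimes t}\otimes\overline W^{\otimes t}$. The Haar average in this representation is thus the projector onto the $G$-fixed vectors. By Theorem 4.1, the moment operator of $W_T$ differs from it by at most $e^{-c\gamma T}$ in operator norm. In dimension $N$, an operator-norm error $\eta$ implies relative design error at most $N^{2t}\eta$ [16, Lemma 4]. Take $N=Ld$. ∎

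*Proof of Corollary 4.5.* Apply Theorem 4.1 with two branches, the first equal to $I$ and the second uniform on the expander. Here $\mathcal A=M_d(\mathbb C)$ and $\gamma\ge\gamma_0/2$.

Let $\xi$ be a unit vector in a nontrivial irreducible representation $\pi$ of $\mathrm{PU}(2d)$. Write $\mathcal E_1$ and $\mathcal E_2$ for its mean-square displacements under the one-qubit gates and the controlled gates, respectively.

The ancilla group acts through $\mathrm{SO}(3)$. By [17], the average of the six one-qubit gates has norm at most $\sqrt5/3$ in every nontrivial irreducible representation of $\mathrm{SO}(3)$. Hence $\|\xi-P\xi\|^2\le2\mathcal E_1$. Theorem 4.1 gives

$$
c\gamma_0\|P\xi\|^2\le\mathbb E\|\pi(S)P\xi-P\xi\|^2\le2\mathcal E_2+8\|\xi-P\xi\|^2 .
$$

It follows that $c\gamma_0\le2\mathcal E_2+9\|\xi-P\xi\|^2\le18(\mathcal E_1+\mathcal E_2)$.

The average of the stated step is positive semidefinite, because its law is symmetric and gives the identity probability at least $1/2$. Its expectation in $\xi$ equals $1-(\mathcal E_1+\mathcal E_2)/8$, which is at most $1-c\gamma_0/144$. ∎

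*Proof of Corollary 6.1.* Let $O_0$ be $E_{11}\otimes O$ minus its Haar twirl. Let $\rho_0$ be the HS projection of $E_{11}\otimes\rho$ onto $M_L(\mathbb C)\otimes\mathcal A$. Then

$$
f_0(W):=f(W)-\bar f=\operatorname{Tr}(O_0W\rho_0W^\dagger),\qquad\|O_0\|_{\rm HS}\le\sqrt d,\qquad\|\rho_0\|_{\rm HS}\le1 .
$$

Thus $f_0^t$ is a matrix coefficient of the $t$th tensor power of conjugation on $M_L(\mathbb C)\otimes\mathcal A$. Block phases act trivially in this representation. Theorem 4.1 with $\gamma=1$ gives

$$
\big|\mathbb Ef_0(W_T)^t-\mathbb E_{\rm Haar}f_0^t\big|\le d^{t/2}e^{-cT}\qquad(t\ge1). \tag{23}
$$

The cases $t=1,2$ prove the variance estimate.

For the tail estimate we use concentration on products of unitary groups [18]. If every factor has size at least $N$, a real function that is $\Lambda$-Lipschitz in the HS metric is sub-Gaussian about its mean, with variance parameter $O(\Lambda^2/N)$. Here $\Lambda\le2$, and both blocks have size $Ld/2\ge d$. Hence $\mathbb E_{\rm Haar}f_0^t\le(a_1t/d)^{t/2}$ for even $t$ and an absolute constant $a_1$. Markov's inequality and (23) imply

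$$
\Pr\big[|f_0(W_T)|\ge d^{-1/4}\big]\le\big(a_1t/\sqrt d\big)^{t/2}+d^{3t/4}e^{-cT}.
$$

Choose the largest even $t$ with $t\log d\le cT$. If $a$ is sufficiently large, the assumption $an\le T\le d^{1/4}$ ensures that

$$
t\log d\ge cT/2,\qquad t\le d^{1/4},\qquad a_1\le d^{1/8}.
$$

The first term is then at most $d^{-t/16}\le e^{-cT/32}$, and the second is at most $e^{-cT/4}$. ∎
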